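# RayCut: Solving Relaxed Pessimistic Bilevel Problems Globally, with the Optimal Exponent 7/4 for Two Leader Variables

Claude

*Autonomous unpublished manuscript*

Bilevel optimization underlies many learning problems, and its pessimistic version (PBO) protects the leader against the follower's least favorable response. Known convergence rates for PBO concern stationary points. We study global solutions, and count calls to an oracle that returns a worst-case $\xi$-optimal follower response. Suppose that $\xi\in(0,1]$ is fixed, the objectives are smooth, and the follower solves a convex problem on a compact convex set of any dimension. The outer objective need not be concave. For two leader variables, we prove that $\epsilon^{-7/4+o(1)}$ calls are necessary and sufficient for $\epsilon$-optimality. The optimistic problem needs only $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ calls to the corresponding oracle. For $d\ge3$ leader variables, we place the pessimistic exponent between $(3d+1)/4$ and $d-1/4$. The upper bound rests on an incidence theorem for points and rays. The lower bound holds for randomized algorithms and rests on a Nikodym-type construction from totally real number fields.

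## 1. Introduction

In bilevel optimization, a leader chooses $x\in\mathcal X$, a follower minimizes $g(x,\cdot)$ over $\mathcal Y$, and the leader pays $f(x,y)$. Hyperparameter tuning and representation learning are standard examples. Let $g^*(x)=\min_{y\in\mathcal Y}g(x,y)$, and let
$$\mathcal S_\xi(x)=\{y\in\mathcal Y: g(x,y)\le g^*(x)+\xi\}$$
be the set of responses that are optimal up to a tolerance $\xi\ge0$. **Optimistic bilevel optimization (OBO)** assumes the best such response:
$$\min_{x\in\mathcal X}\Phi^o_\xi(x),\qquad \Phi^o_\xi(x)=\min_{y\in\mathcal S_\xi(x)}f(x,y).\tag{1}$$
**Pessimistic bilevel optimization (PBO)** assumes the worst:
$$\min_{x\in\mathcal X}\Phi_\xi(x),\qquad \Phi_\xi(x)=\max_{y\in\mathcal S_\xi(x)}f(x,y).\tag{2}$$

Guan, Sow, Lin and Liang [1] approach PBO through a regularized form of eq. (2) with $\xi>0$. Assuming that $f$ is concave in $y$, they compute approximate KKT points of a single-level reformulation. Such points need not be near-optimal. Moreover, the validation loss in their hyper-representation experiment is convex in $y$, not concave.

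Without concavity, global methods repeatedly compute a worst-case response and add it to a finite scenario set [2–4]. Each such computation is itself a global optimization problem. It is therefore natural to ask how many of them are needed. For a convex follower and fixed $\xi>0$, the function $\Phi_\xi$ is Lipschitz, so grid search needs $\mathcal O(\epsilon^{-d})$. A smooth objective would need $\mathcal O(\epsilon^{-d/2})$.

Locating PBO between these rates raises three challenges. (a) The value function $g^*$ is unknown and nonsmooth. (b) A response found at $x$ may remain both near-optimal and harmful only along a thin ray from $x$, whose direction the algorithm does not control. (c) A lower bound needs an uninformative response at every $x\in\mathcal X$, not only at the candidate solutions.

In this paper, we resolve these challenges and determine the exponent for $d=2$.

### 1.1. Main Contributions

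**Algorithmic design.** We propose RayCut, a deterministic method that makes $\mathcal O(\epsilon^{-(d-1/4)-\eta})$ oracle calls, for any $d\ge2$ and $\eta>0$. For smooth objectives, with no convexity, it returns $\hat x$ with $\Phi_\xi(\hat x)\le\inf\Phi_{\xi+\epsilon}+\epsilon$. For a convex follower and fixed $\xi>0$, this gives an $\epsilon$-optimal point at the same order of cost.

**Lower bound.** For fixed $\xi\in(0,1]$, every randomized algorithm needs $\Omega(\epsilon^{-(3d+1)/4+\eta})$ calls. This holds even if $\mathcal Y$ is a high-dimensional ball and both objectives are convex in $y$. The exponents agree at $d=2$. For $d\ge3$ they do not, and we leave that gap open.

**Separation from OBO.** For $d=2$, a convex follower and fixed $\xi>0$, the optimistic problem needs only $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ best-response calls. Pessimism therefore costs a polynomial factor even when the inner problems are solved exactly at unit cost.

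### 1.2. Related Works

**Pessimistic Bilevel Optimization:** Wiesemann et al. [2] solve PBO by growing a finite scenario set, in the tradition of semi-infinite programming [3, 4]. This is the closest algorithmic work. To our knowledge, no sharp bound on the number of scenarios was known. Recent papers give single-loop gradient methods [5], stationarity guarantees for the value function [6, 7], and a single-level reformulation [8]. Bolte et al. [9] prove hardness results for general bilevel programs.

**Approximation of Value Functions:** A Lipschitz convex function on a cube can be approximated within $\epsilon$ by $\mathcal O(\epsilon^{-d/2})$ affine pieces [10]. Related bounds underlie safe grid search [11]. Proposition 1 is an oracle version of this classical fact.

**Incidence Geometry:** Cohen, Pohoata and Zakharov [12] proved the analogue of Theorem 1 for full lines. We follow their strategy of rescalable cells, a branching function, an initial estimate, and the high–low method of [13]. PBO requires rays, so we give a complete proof, which selects the scale by a compactness argument.

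Large configurations in which each line avoids all points but its own were constructed in [14–16]. The use of totally real fields for this purpose is Pohoata's idea [16]. In those configurations, only the chosen points need an avoiding line. Theorem 3 supplies a nearly avoiding hyperplane through every point of $\mathbb R^d$. References [14–16] are cited from memory, and no proof below depends on them.

## 2. Problem Formulation

Throughout, $d\ge2$ and $L\ge1$. Constants written as $C$ or hidden in $\mathcal O,\Omega$ may depend on $d$, $L$ and $\eta$, but never on the follower dimension $m$.

**Assumption 1.** $\mathcal X=[0,1]^d$, the set $\mathcal Y\subset\mathbb R^m$ is compact, and $f,g$ are continuous. For every $y$, the functions $f(\cdot,y)$ and $g(\cdot,y)$ are $L$-Lipschitz and have $L$-Lipschitz gradients.

**Assumption 2.** $\mathcal Y$ is convex with diameter at most $L$. Each $g(x,\cdot)$ is convex, and each $f(x,\cdot)$ is $L$-Lipschitz.

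Under Assumption 2, let $\xi>0$ and move $y\in\mathcal S_{\xi+\epsilon}(x)$ a fraction $\epsilon/(\xi+\epsilon)$ of the way toward a minimizer of $g(x,\cdot)$. The new point lies in $\mathcal S_\xi(x)$. Hence
$$0\le\Phi_{\xi+\epsilon}-\Phi_\xi\le L^2\epsilon/\xi,\qquad 0\le\Phi^o_\xi-\Phi^o_{\xi+\epsilon}\le L^2\epsilon/\xi.\tag{3}$$

### 2.1. Oracle Model

**Definition 1.** Given $x\in\mathcal X$ and $\zeta\ge0$, a *response oracle* returns some maximizer $y$ of $f(x,\cdot)$ on $\mathcal S_\zeta(x)$. It also returns the values and $x$-gradients of $f$ and $g$ at $(x,y)$. For OBO, it returns a minimizer instead.

An algorithm must succeed however the oracle breaks ties. We count calls only, and a single call can be computationally hard. A point $\hat x$ is *$\epsilon$-optimal* if $\Phi_\xi(\hat x)\le\inf\Phi_\xi+\epsilon$.

## 3. The RayCut Method

RayCut first divides $\mathcal X$ into small cells $\mathcal X_j$. On each cell, a known quadratic $g_j$ approximates $g^*$. The method then eliminates grid points, one planar slice of a cell at a time.

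For a finite planar set $U$ and $x\in U$, define
$$\operatorname{depth}_U(x)=\min_R\ \#\{x'\in U:\operatorname{dist}(x',R)<\tau\},$$
where $R$ ranges over the rays in that plane starting at $x$.

---

**Algorithm 1** RayCut

1. **Input:** tolerance $\xi$ and accuracy $\tau$, with $1/\tau$ an integer.
2. Compute the cells $\mathcal X_j$ and the models $g_j$ of Proposition 1.
3. Assign each point of $\mathcal X\cap\tau\mathbb Z^d$ to one cell containing it. Group the points by their cell and their last $d-2$ coordinates.
4. For each group $U\subset\mathcal X_j$, repeat until $U$ is empty:
   - Choose $x\in U$ of largest depth, and query $(x,\xi)$ to obtain $y$.
   - Set $\alpha=\nabla_xf(x,y)$ and $\beta=\nabla_xg(x,y)-\nabla g_j(x)$.
   - Delete every $x'\in U$ with $\langle\alpha,x'-x\rangle\ge-\tau\|\alpha\|$ and $\langle\beta,x'-x\rangle\le\tau\|\beta\|$.
5. **Output:** the point $\hat x$ queried in step 4 with the smallest value of $\Phi_\xi$.

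---

**Challenge and design:** The two deletion conditions keep $y$ harmful and near-optimal, respectively. When $\alpha$ and $\beta$ point in nearly the same direction, the deleted region is very thin. Two facts still guarantee progress.

- **Every deletion contains a ray.** Some unit vector $v$ in the plane satisfies $\langle\beta,v\rangle=0$ and $\langle\alpha,v\rangle\ge0$. All points within distance $\tau$ of the ray $x+\mathbb R_+v$ are deleted.
- **Some point is deep.** By Theorem 1 below, some remaining point has many others near every ray that starts from it.

## 4. Theoretical Results

### 4.1. Approximation of the Lower-Level Value

**Proposition 1.** *Suppose Assumption 1 holds and $0<\tau\le1/2$. Using $J=\mathcal O(\tau^{-d/2}\log(1/\tau))$ calls, one can cover $\mathcal X$ by at most $J$ convex polytopes $\mathcal X_j$ of diameter at most $3\sqrt\tau$. One also obtains quadratics $g_j$, with first and second derivatives bounded by $C$ on $\mathcal X$, such that $0\le g_j-g^*\le\tau$ on $\mathcal X_j$.*

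### 4.2. Analysis of RayCut

**Theorem 1.** *Let $\eta>0$ and $0<\delta<1$. Let $p_1,\dots,p_n\in[0,1]^2$, and let $R_i$ be a closed ray starting at $p_i$. If $\operatorname{dist}(p_j,R_i)\ge\delta$ for all $i\ne j$, then $n\le C\delta^{-3/2-\eta}$.*

Separation of the points alone gives $n\le C\delta^{-2}$. The saving of $\delta^{1/2}$, applied at $\delta\asymp\sqrt\epsilon$, is the source of the improvement over grid search.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\xi\ge0$, $\eta>0$ and $0<\epsilon\le1/2$. With a suitable $\tau=\Theta(\epsilon)$, RayCut makes $\mathcal O(\epsilon^{-(d-1/4)-\eta})$ calls and returns $\hat x$ with*
$$\Phi_\xi(\hat x)\le\inf_{\mathcal X}\Phi_{\xi+\epsilon}+\epsilon.$$
*If Assumption 2 also holds and $0<\xi\le1$, then $\mathcal O((\xi\epsilon)^{-(d-1/4)-\eta})$ calls give an $\epsilon$-optimal point.*

### 4.3. Lower Bound

**Theorem 3.** *For every $\eta>0$ and all sufficiently small $\delta$, there is a finite set $P\subset[-1,1]^d$ with $|P|\ge\delta^{-(d+1)/2+\eta}$ that has the following property. Every point of $\mathbb R^d$ lies on a hyperplane that is within distance $\delta$ of at most $C$ points of $P$.*

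The points of $P$ will be the possible locations of the optimum. The hyperplanes will define responses that each exclude only $C$ of them.

**Theorem 4.** *There is $L=L(d)$ such that the following holds for all $\xi\in(0,1]$, $\eta>0$ and sufficiently small $\epsilon$. There is a family of instances satisfying Assumptions 1 and 2 on which any randomized algorithm that returns an $\epsilon$-optimal point with probability at least $1/2$ needs*
$$\Omega\big(\epsilon^{-(3d+1)/4+\eta}\big)$$
*calls in the worst case. In this family, $\mathcal Y$ is a Euclidean unit ball of dimension $\mathcal O(\epsilon^{-d})$, and $f,g$ are convex in $y$ with Lipschitz Hessians. The bound persists if $g$ is known and calls may also request derivatives of $f$ anywhere in $\mathcal X\times\mathcal Y$.*

### 4.4. Comparison with OBO

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $d=2$, and $\xi\in(0,1]$ is fixed. Then eq. (1) can be solved to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ calls, where the constant depends on $\xi$.*

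| | lower exponent | upper exponent |
|---|---|---|
| PBO, $d=2$ | $7/4$ | $7/4$ |
| PBO, $d\ge3$ | $(3d+1)/4$ | $d-1/4$ |
| OBO, $d=2$ | not studied | $3/2$ |

Table 1: Exponents of $1/\epsilon$, up to $o(1)$, for fixed $\xi\in(0,1]$ under Assumptions 1 and 2.

## 5. Conclusion and Future Work

For two leader variables, a convex follower and a fixed positive tolerance, solving PBO globally takes $\epsilon^{-7/4+o(1)}$ worst-case responses. This is polynomially fewer than grid search uses and polynomially more than OBO needs. We conjecture that $(3d+1)/4$ is the exponent for every $d$. Our hard instances use an active follower constraint and a nonconcave $f$. We claim no lower bound for unconstrained followers or for the concave class of [1].

# Appendix

## A. Proof of Proposition 1

The function $B(x)=L\|x\|^2-g^*(x)$ is a maximum of $L$-strongly convex functions with bounded gradients. A query $(x_j,0)$ therefore gives an affine function $\ell_j$ of bounded slope such that
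$$\ell_j(x_j)=B(x_j),\qquad B(x)\ge\ell_j(x)+\tfrac L2\|x-x_j\|^2.\tag{4}$$

Let $h=\sqrt\tau/2$, and take an $h$-net of a ball of sufficiently large constant radius. For each net point $u$, minimize $B+\frac12\|\cdot-u\|^2$ over $\mathcal X$ by the ellipsoid method. For Lipschitz convex functions in fixed dimension, this method reaches accuracy $h^2$ with $\mathcal O(\log(1/h))$ value and subgradient evaluations. The total number of calls is as claimed.

Let $\tilde B=\max_j\ell_j$, over all queries made. Define
$$M(u)=\min_{x\in\mathcal X}\ B(x)+\tfrac12\|x-u\|^2,$$
and define $\tilde M$ from $\tilde B$ in the same way. Each ellipsoid run is also a valid run for $\tilde B$, so $M-\tilde M\le h^2$ on the net. The difference $M-\tilde M$ is nonnegative on $\mathbb R^d$ and has a $2$-Lipschitz gradient, so its square root is $1$-Lipschitz. Thus $M-\tilde M\le\tau$ throughout the ball.

For $x\in\mathcal X$, take a subgradient $p$ of $B$ at $x$ with $\|p\|\le C$. Then $M(x+p)=B(x)+\frac12\|p\|^2$, whereas $\tilde M(x+p)\le\tilde B(x)+\frac12\|p\|^2$. Hence $0\le B-\tilde B\le\tau$.

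Set $\mathcal X_j=\{x\in\mathcal X:\ell_j(x)=\tilde B(x)\}$ and $g_j(x)=L\|x\|^2-\ell_j(x)$. On $\mathcal X_j$ we have $g_j-g^*=B-\ell_j\in[0,\tau]$, and eq. (4) gives $\|x-x_j\|^2\le2\tau$. ∎

## B. Proof of Theorem 1

### B.1. Supporting Lemmas

A *flag* $\omega=(a,b,c)\in[0,1)^3$ represents the rightward ray of slope $c$ from $(a,b)$. Write
$$\theta(\omega,\omega')=b'-b-c(a'-a),\qquad \mathrm e(s)=\exp(2\pi is).$$

**Lemma 1.** *Let $\omega,\omega'$ be independent and uniform on a set of $M$ flags. Let $P(w)$ and $H(w)$ be the largest probabilities that $(a,b)$ and $(c,b-ca)$, respectively, lie in a dyadic square of side $w$. Put $S(\lambda)=\mathbb E[\mathbf 1_{a'\ge a}\,\mathrm e(\lambda\theta)]$. For dyadic $\Lambda\ge1$,*
$$\int_{\Lambda\le|\lambda|\le2\Lambda}|S(\lambda)|\,d\lambda\le C\log(2M)\,\Lambda^{3/2}\sqrt{P(1/\Lambda)H(1/\Lambda)}.$$

*Proof.* Let $\iota(a)$ be the rank of $a$ among the first coordinates. Then
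$$\mathbf 1_{a'\ge a}=\int_0^1\Big(\sum_{j=0}^M\mathrm e(-jt)\Big)\mathrm e\big(t\iota(a')-t\iota(a)\big)\,dt,$$
and the sum has $L^1$ norm $\mathcal O(\log 2M)$. It therefore suffices to prove the bound, without the logarithm, for $\mathbb E[\alpha(\omega')\beta(\omega)\mathrm e(\lambda\theta)]$ with $|\alpha|=|\beta|=1$.

Let $\rho$ be a smooth even probability density supported in $[-1/6,1/6]$. Then $\hat\rho\ge1/2$ on $[0,1]$. The last expectation equals $\int_{|s|\le3\Lambda}A(\lambda,s)V(\lambda,s)\,ds$, where
$$A=\mathbb E\big[\alpha(\omega')\mathrm e(\lambda b')\rho(s-\lambda a')\big],\qquad V=\mathbb E\big[\beta(\omega)\hat\rho(c)^{-1}\mathrm e(-\lambda(b-ca)-sc)\big].$$

Insert a smooth cutoff at scale $\Lambda$ in $(\lambda,s)$ and expand $|V|^2$. Over the region of integration, this gives
$$\iint|V|^2\le C\Lambda^2\,\mathbb E\big(1+\Lambda\|(c,b-ca)-(c',b'-c'a')\|\big)^{-3}\le C\Lambda^2H(1/\Lambda).$$
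For $|A|^2$, integration over all $s$ produces the kernel
$$\mathrm e(\lambda(b-b'))\,(\rho*\rho)(\lambda(a-a')).$$
Insert a smooth cutoff supported in $\Lambda/2\le|\lambda|\le3\Lambda$. The kernel then vanishes unless $|a-a'|\le1/\Lambda$. Two integrations by parts bound its $\lambda$-integral by $C\Lambda(1+\Lambda|b-b'|)^{-2}$. Thus $\iint|A|^2\le C\Lambda P(1/\Lambda)$, and Cauchy–Schwarz finishes the proof. ∎

Now fix $\kappa>0$. Let $G$ be defined on the quadrant $[0,\infty)^2$ or on the triangle $T=\{u,v\ge0,\ u+v\le1\}$. Put
$$\Delta_rG(u,v)=G(u+r,v)+G(u,v+r)-2G(u,v),$$
for those $r>0$ for which it is defined. Call a point $z$ *$t$-good* if
$$\inf_{r\ge t/2}\Delta_rG(z)/r>-\kappa.$$
On $T$, we also require $u+v+t<1$. Say that $G$ has property $(\mathrm P_K)$ if, for every $t>0$, no horizontal line contains $K$ $t$-good points at mutual distances greater than $t$.

**Lemma 2.** *Let $G_0$ be Lipschitz on $T$, zero at the origin, and positive on the hypotenuse. Then $G_0$ fails $(\mathrm P_K)$ for every $K$.*

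*Proof.* Call $z$ a *base* of $G$ if $\Delta_rG(z)\ge-\kappa r/2$ for all $r$. Let $z_n$ be bases of uniformly Lipschitz functions $G_n$, and suppose that
$$\big(G_n(z_n+r_n\,\cdot)-G_n(z_n)\big)/r_n\to G$$
locally uniformly on the quadrant. If $\zeta$ is $t$-good for $G$, then $z_n+r_n\zeta$ is $r_nt$-good for $G_n$ when $n$ is large. Indeed, convergence handles bounded $r/r_n$, while the base inequality and Lipschitz continuity handle large $r/r_n$. Hence $(\mathrm P_K)$ passes to such limits. When $r_n\to0$, we call the limit a *blow-up*. Blow-ups exist along subsequences by Arzelà–Ascoli.

Let $\mathcal C_K$ be the set of pairs $(G,\ell)$ such that:

- $G$ is defined on the quadrant, obeys the Lipschitz bound of $G_0$, vanishes at $0$, and has $(\mathrm P_K)$;
- $\ell$ is linear, $\ell(1,1)\ge0$, and $G\ge\ell$.

Each $\mathcal C_K$ is compact. The class $\mathcal C_1$ is empty, because the origin is always good.

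Suppose $G_0$ has $(\mathrm P_K)$ for some $K$. A minimizer of $G_0$ lies off the hypotenuse, and a blow-up there gives an element of $\mathcal C_K$ with $\ell=0$. Now let $K$ be the least index with $\mathcal C_K\neq\emptyset$. Call a pair *extremal* if it maximizes $(\ell(1,1),\ell(1,0))$ lexicographically over $\mathcal C_K$.

For any extremal pair, put $E=G-\ell\ge0$. Every zero of $E$ is a base and is $t$-good for all $t$. In particular, each horizontal line contains only finitely many zeros.

*Step 1: zeros continue upward.* Let $z$ be a zero, and choose $\rho>0$ with $E(z+(\rho,0))>0$. Let $h>0$ be small enough that the right edge of the rectangle $z+[0,\rho]\times[0,h]$ has no zero. We claim that, for every linear $\nu$ with $\nu(1,1)>0$, the top edge contains a zero $z'$ with $\nu(z'-z)\ge0$.

Suppose not, and let $z_\lambda$ minimize $E-\lambda\nu$ on the rectangle. Then
$$0\le E(z_\lambda)\le\lambda\nu(z_\lambda-z).$$
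So for small $\lambda>0$, the point $z_\lambda$ stays at a fixed distance $\rho_0>0$ from the top and right edges. For $r\le\rho_0$, minimality gives $\Delta_rE(z_\lambda)\ge0$. For $r>\rho_0$, we have $\Delta_rE(z_\lambda)\ge-2E(z_\lambda)\ge-\kappa r/2$ if $\lambda$ is small. Thus $z_\lambda$ is a base. A blow-up there lies above $\ell+\lambda\nu$, contradicting extremality.

*Step 2: no two zeros have the same height.* Suppose $z_1\ne z_2$ do. By Step 1, there are zeros close to $z_2$ at every slightly greater height. Any $K-1$ points violating $(\mathrm P_{K-1})$ in a blow-up at $z_1$ pull back to good points near $z_1$. Adding a zero at their height near $z_2$ violates $(\mathrm P_K)$. So the blow-up, paired with $\ell$, lies in $\mathcal C_{K-1}$. This contradicts the choice of $K$.

*Step 3: the contradiction.* Apply Steps 1 and 2 at the origin. For small $h$, the unique zero $z'$ at height $h$ satisfies $\nu(z')\ge0$ whenever $\nu(1,1)>0$. Therefore $z'=(h,h)$.

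If $E(u,v)\ge\lambda(u-v)$ near the origin for some $\lambda>0$, a blow-up there contradicts the maximality of $\ell(1,0)$. So there are points $(u_n,v_n)\to0$ with $0\le E(u_n,v_n)<(u_n-v_n)/n$. Blow up at the bases $(v_n,v_n)$ with $r_n=u_n-v_n$. The limit, paired with $\ell$, is extremal and has zeros at both $(0,0)$ and $(1,0)$. This contradicts Step 2. ∎

### B.2. Proof of Theorem 1

Suppose the theorem fails. Keep the rays whose directions lie in one short arc, then rotate and rescale. For some $\eta'>0$ and a sequence $\delta\to0$, we obtain sets $\Omega$ of at least $\delta^{-3/2-\eta'}$ flags such that
$$|\theta(\omega,\omega')|\ge\delta\quad\text{whenever }\omega\ne\omega'\text{ and }a'\ge a.\tag{5}$$
A half-open square of side $\delta/2$ contains the starting point of at most one flag, so $|\Omega|\le4\delta^{-2}$. Pass to a rapidly decreasing subsequence and reduce $\delta$ and $\eta'$ slightly. We may then assume that every fixed positive integer eventually divides $\log_2(1/\delta)$. Below, $\approx$, $\lesssim$ and $\gtrsim$ hide factors $\delta^{o(1)}$.

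**Cells.** For rational $u,v\ge0$, a *$(u,v)$-cell* is specified by three dyadic intervals:

- one of length $\delta^u$ containing $a$;
- one of length $\delta^v$ containing $c$, with left endpoint $c_0$;
- one of length $\delta^{u+v}$ containing $b-c_0a$.

A *$(u,v,t)$-cell* further specifies the dyadic interval of length $\delta^{v+t}$ containing $c$. Rescaling the three intervals to $[0,1)$ maps a $(u,v)$-cell onto $[0,1)^3$ and divides $\theta$ by $\delta^{u+v}$.

**Uniformization.** Given $k$ partitions of $\Omega$, let $R=(2+\log_2|\Omega|)^k$. By pigeonholing, there are numbers $m_i$ and at least $|\Omega|/R$ flags whose cell in the $i$th partition has size in $(m_i/2,m_i]$ for every $i$. Keep these flags. Then repeatedly delete any cell of the $i$th partition that retains fewer than $m_i/(4kR)$ flags, for any $i$. This deletes at most $|\Omega|/(2R)$ flags.

Let $k$ grow slowly along the sequence. We may thus assume that, for each fixed rational type, all nonempty cells have the same size up to $\delta^{o(1)}$.

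Along a further subsequence, define $F$ and $D$ as follows. There are $\approx\delta^{-F(u,v)}$ nonempty $(u,v)$-cells, and each contains $\approx\delta^{-D(u,v,t)}$ nonempty $(u,v,t)$-cells. Cells are nested as $u$ increases, so
$$0\le D(u,v,t)\le t,\qquad D\text{ is nonincreasing in }u.\tag{6}$$
If $u$ or $v$ increases by $r$, each old cell meets $\mathcal O(\delta^{-2r})$ new cells, and each new cell meets $\mathcal O(1)$ old cells. So $F$ extends to a Lipschitz function on $T$, with $F(0,0)=0$.

By eq. (5), a cell with $u+v=1$ holds at most four flags. Thus $F\ge3/2+\eta'$ on the hypotenuse. Fix $0<\kappa<\min(\eta',1)$ and set
$$G_0=F-(3/2+\kappa)(u+v).$$
This function satisfies the hypotheses of Lemma 2. We will show that, for rational $u,v,t$,
$$(u,v)\text{ is }t\text{-good for }G_0\quad\Longrightarrow\quad D(u,v,t)-D(u+t,v,t)\ge\kappa t/4.\tag{7}$$
Goodness and separation are strict conditions. So any violation of $(\mathrm P_K)$ can be perturbed to one with rational points and rational $t$. Equations (6) and (7) then give $(\mathrm P_K)$ for $K>4/\kappa$, contradicting Lemma 2.

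To prove eq. (7), rescale one nonempty $(u,v)$-cell. Let it hold $M$ flags, and put $w=\delta^t$ and $w_0=\delta^{1-u-v}\le w$. Fix a smooth even probability density $\varphi$ supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Define
$$I(s)=\mathbb E\big[\mathbf 1_{a'\ge a}\,s^{-1}\varphi(\theta/s)\big].$$

**Upper estimate.** Dyadic $\delta^r$-squares for $(a,b)$ correspond to $(u+r,v)$-cells. Each dyadic $\delta^r$-square for $(c,b-ca)$ is covered by $\mathcal O(1)$ cells of type $(u,v+r)$. By uniformity and goodness,
$$\delta^{-3r/2}\sqrt{P(\delta^r)H(\delta^r)}\lesssim\delta^{(\Delta_rF(u,v)-3r)/2}\le\delta^{\kappa t/4}\tag{8}$$
for $t/2\le r\le1-u-v$. This holds uniformly in $r$, because $P$ and $H$ are monotone and $F$ is Lipschitz.

Fourier inversion gives
$$I(8w)-I(w_0)=\int\big(\hat\varphi(8w\lambda)-\hat\varphi(w_0\lambda)\big)S(\lambda)\,d\lambda.$$
We split the integral into three ranges.

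- For $|\lambda|\le w^{-1/2}$, the multiplier is $\mathcal O(w^2\lambda^2)$ and $|S|\le1$. The contribution is $\mathcal O(w^{1/2})$.
- For $w^{-1/2}\le|\lambda|\le1/w_0$, Lemma 1 and eq. (8) give a contribution $\lesssim\delta^{\kappa t/4}$.
- For $|\lambda|>1/w_0$, the multiplier is $\mathcal O((w_0\lambda)^{-2})$. Lemma 1, monotonicity of $P$ and $H$, and eq. (8) at $r=1-u-v$ give the same bound.

Finally, eq. (5) implies $I(w_0)=\varphi(0)/(Mw_0)$. Since $P,H\ge1/M$, eq. (8) bounds this term too. Hence
$$I(8w)\lesssim\delta^{\kappa t/4}.\tag{9}$$

**Lower estimate.** Put $D_0=\delta^{-D(u,v,t)}$ and $D_1=\delta^{-D(u+t,v,t)}$. The occupied dyadic $w$-squares $Q$ for $(a,b)$ all have mass $\approx q$, for some $q$. Dyadic $w$-intervals of slopes split each square into $\approx D_1$ *classes* of mass $\approx q/D_1$. In total, $\approx D_0$ slope intervals occur.

Let $(a_Q,b_Q)$ be the lower left corner of $Q$. Label each class by the left endpoint $c_1$ of its slope interval and by the integer $\lfloor(b_Q-c_1a_Q)/w\rfloor$. There are $\approx D_1/q$ classes and $\lesssim D_0/w$ labels. By Cauchy–Schwarz, the number $\Pi$ of ordered pairs of classes with equal labels satisfies
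$$\Pi\gtrsim(D_1/q)^2\,w/D_0.$$

Distinct classes with equal labels lie in different columns of squares. Given two such classes, take $\omega$ in the left class and $\omega'$ anywhere in the square of the right class. Then $a'\ge a$ and $|\theta|\le4w$. These events are disjoint, and each has probability $\approx q^2/D_1$.

Pairs of flags in a common square with $a'\ge a$ also satisfy $|\theta|\le4w$. Their total probability is $\gtrsim q$, which supplies $q^2/D_1$ for each diagonal pair of classes. Therefore
$$I(8w)\gtrsim w^{-1}\,\Pi\,q^2/D_1\gtrsim D_1/D_0.$$
Together with eq. (9), this proves eq. (7) and hence the theorem. ∎

## C. Proofs of Theorem 2 and Proposition 2

### C.1. Proof of Theorem 2

**Correctness.** Suppose the query at $x$ returns $y$ and deletes $x'$. Since $\|x'-x\|^2\le9\tau$, Taylor's formula and Proposition 1 give
$$f(x',y)\ge\Phi_\xi(x)-C\tau,\qquad g(x',y)-g^*(x')\le\xi+C\tau.$$
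By Lipschitz continuity, both inequalities hold within distance $\sqrt d\,\tau$ of $x'$, with a larger $C$. Every grid point is eventually deleted. Hence $\Phi_{\xi+C\tau}\ge\Phi_\xi(\hat x)-C\tau$ on all of $\mathcal X$. Choose $\tau\le\epsilon/C$.

**Number of calls.** For a current set $U$, let $k$ be its largest depth. At each $x\in U$, choose a ray that attains $\operatorname{depth}_U(x)$. Join two points if either lies at distance less than $\tau$ from the other's ray. This graph has average degree at most $2k-2$, so it has an independent set of size at least $|U|/(2k)$.

The set $U$ has diameter at most $3\sqrt\tau$. After rescaling, Theorem 1 with $\delta\asymp\sqrt\tau$ bounds the size of the independent set by $n_0=C\tau^{-3/4-\eta/2}$. So each query deletes at least $k\ge|U|/(2n_0)$ points.

Each group is therefore exhausted after $\mathcal O(n_0\log(1/\tau))$ calls. There are $\mathcal O(J\tau^{-(d-2)/2})$ groups, so the total is $\mathcal O(\tau^{-(d-1/4)-\eta})$.

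For the last assertion, run the method with accuracy $\epsilon\xi/(2L^2)$ and apply eq. (3). ∎

### C.2. Proof of Proposition 2

Build the cells of Proposition 1. That construction uses only queries with $\zeta=0$, so it also works with the optimistic oracle. Each cell has perimeter $\mathcal O(\sqrt\tau)$. Query $(x,\xi)$ on a $\tau$-net of all cell boundaries, and return the best point. This takes $\mathcal O(\tau^{-3/2}\log(1/\tau))$ calls.

Let $(x^*,y^*)$ solve eq. (1), with $x^*\in\mathcal X_j$. In some direction, the linearizations of $f(\cdot,y^*)$ and $g(\cdot,y^*)-g_j$ at $x^*$ are both nonincreasing. Follow this direction to the boundary of $\mathcal X_j$, and let $x$ be the nearest net point on that boundary. As in Appendix C.1,
$$\Phi^o_{\xi+C\tau}(x)\le\Phi^o_\xi(x^*)+C\tau.$$
Now apply eq. (3), with $\tau$ a small multiple of $\epsilon\xi$. ∎

## D. Proof of Theorem 3

Let $\vartheta$ be a totally real algebraic integer of large degree $r$, for example $2\cos(2\pi/\ell)$ with $\ell$ a large prime. Let $\mathcal R=\mathbb Z[\vartheta]$, with real embeddings $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_r$. Write $\|z\|_*=\max_i|\sigma_iz|$, and take the maximum over coordinates for vectors. Constants in this section depend on $d$ and $\vartheta$.

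The embeddings map $\mathcal R$ onto a full lattice in $\mathbb R^r$. The product of the conjugates of a nonzero element is a nonzero integer, so
$$|z|\ge\|z\|_*^{-(r-1)}\qquad(0\ne z\in\mathcal R).\tag{10}$$
For a large integer $N$, define
$$\mathcal L=\{(a,b)\in\mathcal R^{d-1}\times\mathcal R:\|a\|_*\le N,\ \|b\|_*\le N^2\},\qquad \pi_i(a,b)=\Big(\frac{\sigma_ia}N,\frac{\sigma_ib}{N^2}\Big).$$
Then $|\mathcal L|\asymp N^{r(d+1)}$.

Let $n_0,\dots,n_d$ be the unit vertices of a centered regular simplex, rotated so that their last coordinates are nonzero. The *slope* of a hyperplane is its gradient as a graph over the first $d-1$ coordinates.

Call $c\in\mathcal R^{d-1}$ *admissible* if all its coefficients in the basis $1,\vartheta,\dots,\vartheta^{r-1}$ have absolute value at most $C_0N$. Fix $C_0\ge1$ large enough for the following to hold. Whenever $s_1,\dots,s_r$ each lie within distance $1$ of the slope of some $n_j^\perp$, there is an admissible $c$ with $\|\sigma_ic/N-s_i\|\le C/N$ for all $i$. This is possible because a full lattice has finite covering radius.

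Then fix $C_1$ such that $\|b-\langle c,a\rangle\|_*\le C_1N^2$ for all $(a,b)\in\mathcal L$ and all admissible $c$.

### D.1. Supporting Lemma

**Lemma 3.** *There is $\mathcal L'\subset\mathcal L$ with $|\mathcal L'|=\Omega(N^{(r-2)(d+1)})$ that has the following property. Let $\tilde p=(\tilde a,\tilde b)\in\mathcal R^d$ satisfy $\|\tilde a\|_*\le2C_1N$ and $\|\tilde b\|_*\le C_1N^2$. Then for some admissible $c$, at most $C$ points $(a,b)\in\mathcal L'$ satisfy $b-\tilde b=\langle c,a-\tilde a\rangle$.*

*Proof.* For a small constant $\lambda>0$, define
$$\psi_j(v)=\langle n_j,v\rangle+\lambda\big(\|v\|^2-d\langle n_j,v\rangle^2\big),\qquad \Psi_j(p)=\sum_{i=1}^r\psi_j(\pi_ip).$$
Since $\sum_jn_j=0$ and $\sum_jn_jn_j^\top=\frac{d+1}dI$, we have $\sum_j\Psi_j=0$.

By pigeonholing, there is a set $\mathcal L'$ of the stated size on which every $\Psi_j$ varies by at most $N^{-2}$. Fix $p_0\in\mathcal L'$. Because the $\Psi_j$ sum to zero, some $j$ satisfies $\Psi_j(\tilde p)\ge\Psi_j(p_0)$. For this $j$,
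$$\Psi_j(p)-\Psi_j(\tilde p)\le N^{-2}\qquad(p\in\mathcal L').$$

If $\lambda$ is small, each hyperplane $\nabla\psi_j(\pi_i\tilde p)^\perp$ is close to $n_j^\perp$. Choose an admissible $c$ such that, for every $i$, the vector $\sigma_ic/N$ is within $C/N$ of the slope of that hyperplane.

Let $p\in\mathcal L'$ satisfy the stated equation, and put $v_i=\pi_ip-\pi_i\tilde p$. Then $v_i$ lies in the linear hyperplane of slope $\sigma_ic/N$. For small $\lambda$ and large $N$, it follows that
$$|\langle\nabla\psi_j(\pi_i\tilde p),v_i\rangle|\le C\|v_i\|/N,\qquad d\langle n_j,v_i\rangle^2\le\|v_i\|^2/2.$$
Expanding the quadratic $\psi_j$ gives
$$N^{-2}\ge\sum_i\big(\tfrac\lambda2\|v_i\|^2-C\|v_i\|/N\big).$$
So every $\|v_i\|$ is $\mathcal O(1/N)$, and $\|a-\tilde a\|_*=\mathcal O(1)$. This leaves $\mathcal O(1)$ choices of $a$, and $a$ determines $b$. ∎

### D.2. Proof of Theorem 3

Let $P=\pi_1(\mathcal L')$, and let $\gamma=\gamma_0N^{-2(r-1)}$ for a small constant $\gamma_0>0$. Write an arbitrary $x\in\mathbb R^d$ as $(\alpha/N,\beta/N^2)$. For admissible $c$, let $H_c$ be the hyperplane through $x$ of slope $c/N$.

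Take $\delta\le\gamma/(CN^2)$. If $\pi_1(a,b)\in P$ is within distance $\delta$ of $H_c$, then
$$\big|(b-\langle c,a\rangle)-(\beta-\langle c,\alpha\rangle)\big|\le\gamma.\tag{11}$$
Call $c$ *occupied* if some $q(c)\in\mathcal R$ satisfies
$$\|q(c)\|_*\le C_1N^2,\qquad |q(c)-(\beta-\langle c,\alpha\rangle)|\le\gamma.$$
By eq. (10), $q(c)$ is unique. If some admissible $c$ is not occupied, then $H_c$ is near no point of $P$, and we are done.

Suppose instead that every admissible $c$ is occupied. Let $e_k$ be a coordinate vector, and let $\varpi=\vartheta^l$ with $0\le l<r$. When $c$ and $c+\varpi e_k$ are admissible, consider
$$q(c+\varpi e_k)-q(c)-\varpi\big(q(e_k)-q(0)\big).$$
This element of $\mathcal R$ has absolute value at most $C\gamma$, and its conjugates have absolute value at most $CN^2$. By eq. (10), it vanishes if $\gamma_0$ is small.

Such steps connect all admissible slopes. Hence
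$$q(c)=\tilde b-\langle c,\tilde a\rangle,\qquad\text{where }\tilde b=q(0),\quad \tilde a_k=q(0)-q(e_k).$$
Taking $c=Ne_k$ shows that $\|\tilde a\|_*\le2C_1N$.

Now choose $c$ by Lemma 3. Any point satisfying eq. (11) has $b-\langle c,a\rangle=q(c)$, by uniqueness. Equivalently, $b-\tilde b=\langle c,a-\tilde a\rangle$. So there are at most $C$ such points.

Finally, take $N\asymp\delta^{-1/(2r)}$. Since $\pi_1$ is injective,
$$|P|=\Omega\big(\delta^{-(d+1)/2+(d+1)/r}\big).$$
Choosing $r>(d+1)/\eta$ completes the proof. ∎

## E. Proof of Theorem 4

**Candidate optima.** Put $h=\sqrt{5\epsilon}$, and take $P$ from Theorem 3 with $\delta=h$. Place translates of $hP$ inside $\mathcal X$, centered on a grid of spacing $5h$. Their union $\mathcal N$ satisfies
$$|\mathcal N|=\Omega\big(h^{-d-(d+1)/2+\eta}\big)=\Omega\big(\epsilon^{-(3d+1)/4+\eta}\big).$$

Let $Z\subset\mathcal X$ be an $(h^2/4)$-net of size $\mathcal O(\epsilon^{-d})$. At most one translate comes within distance $h$ of any given $z\in Z$. By Theorem 3, we can therefore choose a unit vector $\nu_z$ such that, with
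$$A_z(x)=\langle\nu_z,x-z\rangle,\qquad T_z(x)=|A_z(x)|+\|x-z\|^2,$$
the set $\mathcal N(z)=\{p\in\mathcal N:T_z(p)\le h^2\}$ has at most $C$ elements. Every $x\in\mathcal X$ has a net point $z(x)$ with $T_{z(x)}(x)\le h^2/2$.

**Instances.** Let $\mathcal Y$ be the unit ball of $\mathbb R^Z$, and let $\phi(t)=\max(4t-3,0)^3$. Define
$$g(x,y)=\xi\sum_{z}e^{2A_z(x)}\phi(y_z),\qquad f(x,y)=\sum_ze^{A_z(x)-\|x-z\|^2}\phi(y_z).$$
For $p\in\mathcal N$, obtain $f_p$ from $f$ by omitting the terms with $p\in\mathcal N(z)$.

All these functions are convex in $y$, and $g^*=0$. Since $3/4>1/\sqrt2$, at most one term is nonzero in a small neighborhood of any $y\in\mathcal Y$. Hence the functions, their gradients and their Hessians are Lipschitz, with constants depending only on $d$. So Assumptions 1 and 2 hold.

Suppose coordinate $z$ is the nonzero term. The constraints $y\in\mathcal Y$ and $g\le\xi$ allow exactly the values $\phi(y_z)\le\min(1,e^{-2A_z(x)})$. The value function of $(f_p,g)$ is therefore
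$$\Phi^p_\xi(x)=\max_{z:\,p\notin\mathcal N(z)}e^{-T_z(x)}.$$
It follows that $\Phi_\xi^p(p)\le e^{-h^2}$, whereas $\Phi^p_\xi(x)\ge e^{-h^2/2}$ whenever $p\notin\mathcal N(z(x))$. For small $\epsilon$, these two values differ by more than $\epsilon$. So $x$ can be $\epsilon$-optimal for instance $p$ only if $p\in\mathcal N(z(x))$.

**Indistinguishability.** Fix a response oracle for $(f,g)$. Each of its answers involves at most one index $z$. If $p\notin\mathcal N(z)$, then $f_p\le f$, with equality near the returned point. The same answer is then valid for $(f_p,g)$, and we let the oracle for instance $p$ give it. An answer involving no index is valid for every $p$. Derivative queries also involve at most one index.

Fix the random seed of an algorithm that makes at most $Q$ calls, and run it on $(f,g)$. Its calls, together with $z(\hat x)$ for its output $\hat x$, involve at most $Q+1$ indices. So for all but $C(Q+1)$ choices of $p$, the run on instance $p$ is identical and its output is not $\epsilon$-optimal.

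Averaging over the seed and a uniformly random $p$, success probability $1/2$ requires $C(Q+1)\ge|\mathcal N|/2$. ∎
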